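# Criticality and the Limits of Path Recycling in Monte Carlo Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path recycling evaluates a transport forward model in many atmospheres by reweighting one stored library of $n$ photon paths. We determine its best possible worst-case convergence rate over a class of atmospheres. The setting is a bounded convex domain with a non-reflecting boundary, uniformly bounded cross sections, and a known phase function bounded above and below. To each class we attach homogenized media in which photons may multiply, at a rate that increases with a parameter $p\in[1,2]$. Some reference law gives importance sampling a uniformly bounded variance if and only if these media are uniformly subcritical at $p=2$. Otherwise its optimal mean absolute error is $n^{-(1-1/p_*)+o(1)}$, where $p_*$ is the critical value. When the class restricts only the pointwise values of the coefficients and $p_*<2$, this slower rate already holds on $M$ voxels once $M/\log n\to\infty$.

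We then allow arbitrary libraries and arbitrary quadrature coefficients, both chosen independently of the atmosphere. For isotropically scattering clouds with extinction at most $L$ and no clear channels, the best convergence exponent for large $L$ has order $L^{-2}$ with nonnegative coefficients and order $L^{-1}$ with signed coefficients. An explicit Chebyshev rule attains the latter order.

**Keywords:** linear transport; path recycling; perturbation Monte Carlo; lower bounds; criticality; Young measures

## 1 Introduction

Inverse transport problems require the forward model at many values of the optical coefficients. Perturbation Monte Carlo [8] reduces this cost by simulating paths once and reweighting them for each new medium. Bal, Langmore and Marzouk [1] made such *path recycling* the basis of a Bayesian inversion method. Their Theorem 3.2 gives a variance of order $1/n$ when the likelihood ratio is square integrable, and their confidence intervals rely on this rate. They recover five parameters, only one of which affects scattering. Recycling has since been applied to scattering tomography, where every voxel is unknown [4]. We ask whether a well-designed library can keep the rate $n^{-1/2}$ there, and what the best rate is if it cannot.

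For one given reference chain the variance is well understood. The second moment satisfies a transport equation of its own, and diverges when that equation becomes critical [9, 10]. Minimax choices of the simulated chain are studied in [9], and mixtures of sampling laws are standard in rendering [14]. For one pair of measures, Chatterjee and Diaconis [3] identify the sample size that importance sampling needs. To our knowledge, neither the optimal rate over all path laws for a class of media nor a lower bound for general recycling weights was known.

Theorem 2.1 gives the optimal importance sampling exponent for every bounded class whose variance cannot be kept bounded, and characterizes those classes. The mechanism is that fine structure affects flights and collisions differently. Attenuation along a flight averages the fine structure out, whereas each collision samples it at a point. The $p$-th moment of the weights therefore sees the mean extinction together with the $p$-th power mean of the scattering coefficient. The second quantity can exceed the first, and the resulting medium behaves like a nuclear reactor. Theorem 2.2 shows that this effect needs little more than $\log n$ voxels. For example, in the unit ball of $\mathbb R^3$, with conservative isotropic scattering and a coefficient anywhere between 10 and 30, no reference law achieves the worst-case rate $n^{-1/15}$.

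One may also replace likelihood ratios by optimized coefficients, at the price of a bias. Theorem 3.1 determines, up to constant factors in the exponent, what this achieves in thick isotropic clouds without clear channels. Nonnegative coefficients require $\varepsilon^{-\Theta(L^2)}$ paths for error $\varepsilon\to0$. With signed coefficients, $\varepsilon^{-\Theta(L)}$ paths are necessary and sufficient.

Several of our tools are classical. Power means are optimal reference measures for Rényi divergences [11]. The averaging of attenuation underlies the homogenization of transport [5]. Our first-passage estimate uses exponential tilting as in [12]. The signed rule adapts Chebyshev acceleration [7], and its lower bound borrows random restrictions from circuit complexity [6].

Section 2 treats importance sampling and Section 3 treats general coefficients. Proofs are collected in Appendix A.

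## 2 Reference Laws and Criticality

This section relates the recycling error to a criticality problem. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Basic setup

Let $R\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex, with diameter $D$. Let $\mathbb S$ be the unit sphere. Photons that reach $\partial R$ leave the domain. We consider one detector reading and count scattered light only.

A *path* $\omega=(v_0,x_1,\dots,x_k,v_k)$ enters $R$ in direction $v_0$, scatters at $k=k(\omega)\ge1$ distinct points, and exits in direction $v_k$. For $0<i<k$, let $v_i$ be the direction of $x_{i+1}-x_i$. On the space $\Omega$ of paths, put

$$d\Lambda:=a(x_1,v_0)\,b(x_k,v_k)\prod_{i=1}^k\theta(x_i,v_{i-1}\to v_i)\prod_{i=1}^{k-1}|x_{i+1}-x_i|^{1-d}\;S(dv_0)\,dx\,dv_k .$$

Here $S$ is the law of the incoming direction and $\theta$ is the phase function. The functions $a$ and $b$ give the source intensity on the incoming ray and the detector sensitivity on the outgoing ray.

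**Assumptions 2.1.** The function $\theta$ is a probability density in its last argument and lies between two positive constants. The functions $a,b\ge0$ are bounded. For almost every $x$, both $\int a(x,v)\,S(dv)$ and $\int b(x,v)\,dv$ are positive.

The conditions on $a$ and $b$ hold for a uniformly sunlit domain observed through any open patch of its boundary.

A *medium* is a pair $\gamma=(\sigma,s)$ of bounded Borel functions, the extinction and scattering coefficients, with $s\ge0$. Define

$$w_\gamma(\omega):=e^{-\int_\omega\sigma}\prod_{i=1}^k s(x_i),\qquad P_\gamma:=w_\gamma\Lambda,\qquad F(\gamma):=P_\gamma(\Omega).$$

Fix $B>0$. An *atmosphere* is a medium with values in $\mathcal K:=\{0\le s\le\sigma\le B\}$. For an atmosphere, $F(\gamma)$ is the detector reading.

Let $\mathcal A$ be a nonempty class of atmospheres. A *reference law* is a probability measure $Q$ that dominates every $P_\gamma$, $\gamma\in\mathcal A$. It may put mass on an extra point representing discarded paths. It need not be Markovian or come from an atmosphere. With independent $\omega^i\sim Q$, the recycled estimate is

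$$T_n(\gamma):=\frac1n\sum_{i=1}^n\frac{dP_\gamma}{dQ}(\omega^i).\tag{1}$$

This is estimator (23) of [1]. Their estimator (24), for one detector bin and $n_{max}\to\infty$, is (1) with $Q$ conditioned on detection. The optimal error and second moment are

$$e_n(\mathcal A):=\inf_Q\sup_{\gamma\in\mathcal A}\mathbb E|T_n(\gamma)-F(\gamma)|,\qquad V(\mathcal A):=\inf_Q\sup_{\gamma\in\mathcal A}\int\Big(\frac{dP_\gamma}{dQ}\Big)^2dQ .$$

We also consider the task of estimating $\int g\,dP_\gamma$ for path scores $0\le g\le1$. Here the library may be any random $n$-tuple of paths whose law does not depend on $(\gamma,g)$. The estimate may be any function of $\gamma$, the library and the values $g(\omega^i)$, so truncated and self-normalized weights are included. Let $e_n^*(\mathcal A)$ be the minimax mean absolute error, with the worst case taken over $\gamma$ and $g$.

### 2.2 Multiplication factors and mixtures

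For a medium $(\sigma,s)$, define a measure on $R^k$ by

$$m_k^{\sigma,s}(dx):=\prod_{i=1}^k s(x_i)\prod_{i=1}^{k-1}\frac{\exp\big(-\int_{x_i}^{x_{i+1}}\sigma\big)}{|x_{i+1}-x_i|^{d-1}}\prod_{i=2}^{k-1}\theta(x_i,v_{i-1}\to v_i)\,dx .$$

Let $Z_k(\sigma,s)$ be its mass. The *multiplication factor* is $r(\sigma,s):=\lim_k Z_k^{1/k}$. It is nondecreasing and homogeneous of degree one in $s$. The medium is *subcritical* if $r<1$.

**Lemma 2.1.** *The limit $r$ exists. The following statements hold uniformly over media with $|\sigma|$ and $s$ bounded by a fixed constant.*

*(a) $cr^{k+d}\le Z_k\le Cr^k$ and $F\le C\sum_kZ_k$. Every atmosphere has $r\le r_0:=1-e^{-BD}$.*

*(b) $Z_k$ and $r$ are weak-$*$ continuous. If $\sigma_j\rightharpoonup\sigma$, the density of $m_k^{\sigma_j,1}$ converges in $L^1$ to that of $m_k^{\sigma,1}$.*

*Suppose also that $r$, or equivalently $Z_1=\|s\|_{L^1}$, is bounded below by a fixed positive constant.*

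*(c) The integral over $l$ consecutive flights with one end fixed is at most $Cr^l$. If $l>d$, the same holds with both ends fixed.*

*(d) On paths with $k+2$ collisions, the $P_\gamma$-marginal of the $k$ inner collision points is at least $c\,m_k^\gamma$.*

A *mixture*, or Young measure, is a measurable family $\nu=(\nu_x)_{x\in R}$ of probability measures on $\mathcal K$. Write $\langle f\rangle_\nu(x):=\int f\,d\nu_x$. Convergence of mixtures means weak-$*$ convergence of $\langle f\rangle$ for every $f\in C(\mathcal K)$. The space of mixtures is compact and metrizable [2].

We identify each atmosphere with its family of point masses, and let $\overline{\mathcal A}$ be the closure of $\mathcal A$. This closure records the fine-scale oscillations that the class permits. Put

$$\kappa(p):=\sup_{\nu\in\overline{\mathcal A}}\ r\big(\langle\sigma\rangle_\nu,\ \langle s^p\rangle_\nu^{1/p}\big),\qquad1\le p\le2 .\tag{2}$$

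By Lemma 2.1(b) and weak-$*$ compactness, $r$ is uniformly continuous in the supremum norm on bounded sets. Hence $\kappa$ is continuous. It is also nondecreasing, and $\kappa(1)\le r_0<1$.

If $\kappa(2)\ge1$, let $p_*$ be the least solution of $\kappa(p)=1$. Otherwise let $p_*=2$. Define

$$\eta(\mathcal A):=1-1/p_* .$$

### 2.3 The optimal rate

The following construction attains the optimal exponent.

> **Algorithm 1** Reference law for an exponent $p\in(1,2]$ with $\kappa(p)<1$
>
> 1. Choose a small $\delta>0$ and a sufficiently fine finite net in $\overline{\mathcal A}$.
> 2. For each $\nu$ in the net, form the medium $\big(\langle\sigma\rangle_\nu,(\langle s^p\rangle_\nu+\delta)^{1/p}\big)$.
> 3. Let $Q$ be the normalized sum of the path measures of these media.

**Theorem 2.1.** *Under Assumptions 2.1, let $\mathcal A$ be any nonempty class of atmospheres.*

*(i) If $\kappa(2)<1$, then $V(\mathcal A)<\infty$, and both $e_n(\mathcal A)$ and $e_n^*(\mathcal A)$ are $O(n^{-1/2})$.*

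*(ii) If $\kappa(2)\ge1$, then $V(\mathcal A)=\infty$, and*

$$e_n(\mathcal A)=n^{-\eta(\mathcal A)+o(1)},\qquad e_n^*(\mathcal A)=n^{-\eta(\mathcal A)+o(1)} .$$

**Remark 2.1.** If the scattering coefficients in $\mathcal A$ are precompact in $L^1$, then $\langle s^p\rangle^{1/p}=\langle s\rangle$ throughout $\overline{\mathcal A}$, and case (i) applies. In our geometry, the exponential height profiles of [1] therefore admit a library with bounded variance at every optical thickness. The same library serves all absorbing plumes, since added absorption only lowers the weights.

A single reference atmosphere $(\sigma_0,s_0)$ can fail on this family. Its second moment is $F(2\sigma-\sigma_0,s^2/s_0)$. Suppose that $\sigma<\sigma_0/2$ and $s>0$ on a ball. Multiplying all coefficients by a large constant then makes this medium supercritical, and the variance is infinite.

### 2.4 Voxel atmospheres

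The obstruction does not require infinitely fine structure. Fix a nonempty closed set $\mathcal K_0\subset\mathcal K$ of materials, and let $\mathcal A$ consist of all atmospheres with values in $\mathcal K_0$. Let $\mathcal A_h$ consist of those that are constant on the cells of a cubic grid of mesh $h$. The number of cells meeting $R$ is $M\asymp h^{-d}$.

If $\kappa(2)<1$, then $V(\mathcal A_h)$ is bounded independently of $M$. The supercritical case is very different.

**Theorem 2.2.** *Under Assumptions 2.1, suppose that this class has $\eta=\eta(\mathcal A)<1/2$. Then $e^{cM}\le V(\mathcal A_h)\le e^{CM}$ for small $h$. As $n\to\infty$, with $h$ depending on $n$,*

$$e_n(\mathcal A_h)\le n^{-1/2+o(1)}\ \text{ if }\ \frac M{\log n}\to0,\qquad e_n(\mathcal A_h)=n^{-\eta+o(1)}\ \text{ if }\ \frac M{\log n}\to\infty .$$

*The same rates hold for $e_n^*$.*

## 3 General Coefficients in Thick Clouds

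For the single reading $F$, biased rules might outperform (1). This section measures the possible gain. Scattering is now isotropic, so $\theta=1/|\mathbb S|$.

### 3.1 Diffusion bounds and an example

Let $H$ be the operator on $L^2(R)$ with kernel

$$\frac{\sqrt{s(x)s(y)}\,\exp(-\int_x^y\sigma)}{|\mathbb S|\,|x-y|^{d-1}} .$$

Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ on $R$, and put $\ell:=1/(D(1+LD))$.

**Lemma 3.1.** *If $0\le\sigma\le L$, then $H$ is positive semidefinite and $r\le\|H\|\le\sup s/(\sigma+\ell)$. If $\sigma=s=\mu>0$ is constant, then $r=\|H\|\ge1-\lambda_1/(d\mu^2)$.*

For an example, let $R$ be the unit ball in $\mathbb R^3$, and let $\mathcal A$ contain all atmospheres with $\sigma=s\in[10,30]$. Fine laminates show that the equal mixture of 10 and 30 lies in $\overline{\mathcal A}$. At $p=15/14$, its power mean exceeds $1.009\cdot20$. Lemma 3.1 gives

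$$\kappa(15/14)\ge1.009\,(1-\pi^2/1200)>1 .$$

Thus $\eta(\mathcal A)<1/15$.

### 3.2 Linear recycling rules

A *linear rule* is an estimate of the form

$$T(\gamma)=c_0+\sum_{i=1}^nc_i\,w_\gamma(\omega^i).\tag{3}$$

The paths and real coefficients may have any joint law that does not depend on $\gamma$. This covers stratified and quasi-Monte Carlo libraries, weighted subsets of larger libraries, and regression on fixed control variates. The rule is *positive* if $c_1,\dots,c_n\ge0$, as in (1).

Let $\mathcal T_L$ be the class of atmospheres satisfying

$$0\le s\le\sigma\le L,\qquad\int_x^y\sigma\ge\frac L4|x-y|-1\quad\text{for all }x,y\in R.\tag{4}$$

The second condition excludes clear channels. Let $e_n^\pm$ be the infimum of $\sup_{\gamma\in\mathcal T_L}\mathbb E|T(\gamma)-F(\gamma)|$ over all linear rules. Let $e_n^+$ be the same infimum over positive rules.

Write $\mathrm{Ch}_N$ for the Chebyshev polynomial of degree $N$, and put $\rho:=L/(L+\ell)$.

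> **Algorithm 2** Signed recycling with at most $N$ collisions
>
> 1. Define $\pi_0,\dots,\pi_{N-1}$ by
> $$1-(1-y)\sum_{k<N}\pi_ky^k=\frac{\mathrm{Ch}_N(2y/\rho-1)}{\mathrm{Ch}_N(2/\rho-1)} .$$
> 2. Put $\bar w(\omega):=\mathbf 1_{\{k(\omega)\le N\}}(eL)^{k(\omega)}\exp\big(-\frac L4\sum_i|x_{i+1}-x_i|\big)$ and $\bar Z:=\int\bar w\,d\Lambda$.
> 3. Draw $n$ independent paths from $\bar w\Lambda/\bar Z$.
> 4. Use (3) with $c_0=0$ and $c_i=\pi_{k(\omega^i)-1}\bar Z/(n\bar w(\omega^i))$.

**Theorem 3.1.** *Under Assumptions 2.1 with isotropic scattering, there are $c,C,L_0>0$, depending only on $R$, such that for $L\ge L_0$ and all sufficiently large $n$,*

$$n^{-C/L^2}\le e_n^+\le e_n(\mathcal T_L)\le n^{-c/L^2},\qquad n^{-C/L}\le e_n^\pm\le n^{-c/L} .$$

*The threshold on $n$ may depend on $L$ and on the source and detector. Algorithm 2, with $N$ a suitable multiple of $\log n$, attains the last bound.*

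**Remark 3.1.** The lower bounds place no restriction on the size of the coefficients or the length of the paths. They also hold for the larger class $0\le s\le\sigma\le L$.

## 4 Conclusions and Outlook

In the setting studied here, the criticality condition $\kappa(2)<1$ decides exactly when the variance bound of [1] can be made uniform over a class of atmospheres. Beyond that threshold, the same criticality problem gives the optimal exponent. In thick isotropic clouds, signed coefficients improve the order of the exponent from $L^{-2}$ to $L^{-1}$, and no linear rule does better.

These are worst-case, asymptotic statements about a fixed library of whole paths. They do not constrain methods that simulate or assemble new paths as the atmosphere changes. Reflecting boundaries, unknown phase functions and the sharp constants in Theorem 3.1 remain to be treated.

## A Proofs

**Proof of Lemma 2.1.** We may assume that $s\neq0$. The phase function and the attenuation of each flight lie between positive constants. The kernel $|x-y|^{1-d}$ is bounded below on $R\times R$ and has bounded integrals in each variable. Its $(d+1)$-fold iterate on $R$ is bounded by Young's inequality, because $|x|^{1-d}\in L_{loc}^{(d+1)/d}$. Joining two chains by one flight, or by $d+1$ flights, gives

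$$Z_{k+l}\ge cZ_kZ_l,\qquad Z_{k+d+l}\le CZ_kZ_l .$$

Also $Z_k\le C^k$. By Fekete's lemma, $r$ exists and $cZ_k\le r^k$. Iterating the second inequality gives $Z_{j(k+d)-d}\le(CZ_k)^j$, so $r^{k+d}\le CZ_k$. The bound on $F$ follows by bounding the first and last flights.

In an atmosphere, $\int se^{-\int\sigma}dt\le r_0$ along every ray. Polar coordinates then give $Z_{k+1}\le r_0Z_k$ for $k\ge2$. This proves (a).

For (b), let $f_j:=\sigma_j-\sigma\rightharpoonup0$. For $t\ne u$, the linear map $(x,y)\mapsto((1-t)x+ty,(1-u)x+uy)$ is invertible. Since $f_j\otimes f_j\rightharpoonup0$,

$$\iint_{R\times R}f_j((1-t)x+ty)\,f_j((1-u)x+uy)\,dx\,dy\to0 .$$

Integrating over $(t,u)\in[0,1]^2$ shows that $\int_x^yf_j\to0$ in $L^2(R\times R)$. The densities of $m_k^{\sigma_j,1}$ therefore converge in $L^1$. If also $s_j\rightharpoonup s$, then $s_j^{\otimes k}\rightharpoonup s^{\otimes k}$, so $Z_k$ converges. Continuity of $r$ follows from $(Z_k/C)^{1/k}\le r\le(CZ_k)^{1/(k+d)}$.

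For (c), the kernel bounds suffice when $l\le2d+2$. For larger $l$, integrate out the $d$ points next to each fixed end. This leaves at most $CZ_{l-d}$ or $CZ_{l-2d-1}$, and (a) applies.

For (d), integrate out the first and last collisions, bounding the connecting kernels below. This leaves the factors $\iint sa\,dx\,S(dv)$ and $\iint sb\,dx\,dv$. They are bounded below by Assumptions 2.1, since $s$ is bounded and $\|s\|_{L^1}\ge c$. ∎

The next two lemmas supply the lower bounds of Section 2. For any probability measure $Q$ on paths, define the *missed mass*

$$\Delta_n(Q):=\sup\{P_\gamma(U):\gamma\in\mathcal A,\ Q(U)\le1/(2n)\},\qquad\Delta_n:=\inf_Q\Delta_n(Q).$$

Removing a $\Lambda$-null set from $U$ does not change $P_\gamma(U)$. When bounding $\Delta_n(Q)$ from below, we may therefore replace $Q$ by its absolutely continuous part with respect to $\Lambda$. The first lemma is a version of the argument in [3].

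**Lemma A.1.** *$e_n^*\ge\Delta_n/4$ and $e_n\ge\Delta_n/2-C/n$.*

*Proof.* Let $Q$ be the average law of the library paths, and suppose that $Q(U)\le1/(2n)$. The library misses $U$ with probability at least $1/2$. On that event, the scores $g=0$ and $g=\mathbf 1_U$ give the same estimate. This proves the first bound.

For (1), the conditional mean on that event is

$$\frac{F(\gamma)-P_\gamma(U)}{1-Q(U)}\le F(\gamma)-P_\gamma(U)+\frac{F(\gamma)}n .$$

Jensen's inequality gives the second bound. ∎

Given a mixture $\nu$, an exponent $p\in(1,2]$ and $\delta>0$, write

$$\eta:=1-\frac1p,\qquad\mu:=\langle\sigma\rangle,\qquad\tau:=\langle s^p\rangle+\delta,\qquad\beta:=\langle s^p\rangle\tau^{-\eta}.\tag{5}$$

Then $\beta\le\langle s^p\rangle^{1/p}\le\tau^{1/p}$, and the outer functions converge uniformly to the middle one as $\delta\to0$. Also $\beta^p\le B^{p-1}\langle s\rangle$. A lower bound on $r(\mu,\beta)$ therefore gives a lower bound on $\|\langle s\rangle\|_{L^1}$ that is independent of $\delta$.

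Attach a mark $s_i$ to each collision, and define

$$\hat m_k:=m_k^{\mu,1}(dx)\prod_{i=1}^ks_i\,\nu_{x_i}(ds_i),\qquad Y_k:=\prod_{i=1}^k\frac{s_i^p}{\tau(x_i)} .$$

Each factor of $Y_k$ is at most $A:=\max(2,B^p/\delta)$. Since $1+p\eta=p$, the measure $\tilde m_k:=Y_k^\eta\hat m_k$ has spatial marginal $m_k^{\mu,\beta}$.

**Lemma A.2.** *There are $c,C_1>0$, independent of $\nu,p,\delta$, with the following property. Suppose that $r:=r(\mu,\beta)\ge\sqrt{r_0}$. Let $t\ge2$ and $K:=\lceil C_1\log t\rceil$. For $k\le K$, let $\mathcal G_k\subset R^k$ contain the initial $k$-tuples of all members of $\mathcal G_K$. If $\mathcal G_K$ carries at least half the mass of $m_K^{\mu,\beta}$, then*

$$\sum_{k=1}^K\hat m_k(x\in\mathcal G_k,\ Y_k>t)\ge c\,(At)^{-\eta}\min(1,r)^K .$$

*Proof.* The pair $(\mu,\langle s\rangle)$ is an atmosphere, so

$$\tilde m_K(Y_K\le t)\le t^\eta Z_K(\mu,\langle s\rangle)\le Ct\,r_0^K .$$

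The total mass of $\tilde m_K$ is at least $cr^K\ge cr_0^{K/2}$. Choose $C_1$ so that the displayed quantity is at most a quarter of this mass. Then $\tilde m_K(\mathcal G_K,Y_K>t)\ge cr^K$.

Split this event at the first $k$ with $Y_k>t$. At that index $Y_k\le At$. Integrating out the remaining collisions with Lemma 2.1(c) gives

$$cr^K\le C(At)^\eta\sum_{k=1}^Kr^{K-k}\,\hat m_k(\mathcal G_k,\ Y_k>t).$$

The claim follows. ∎

**Proof of Theorem 2.1.** *Upper bounds.* Let $p\in(1,2]$ satisfy $\kappa(p)<1$. Choose $\delta$ so that $r(\mu,\tau^{1/p})<1$ for every $\nu\in\overline{\mathcal A}$. Each $P_{(\mu,\tau^{1/p})}$ is then a finite measure equivalent to $\Lambda$. For an atmosphere $\gamma=(\sigma,s)$,

$$\int w_\gamma^p\,w_{(\mu,\tau^{1/p})}^{1-p}\,d\Lambda=F\big(p\sigma-(p-1)\mu,\ s^p\tau^{-\eta}\big).\tag{6}$$

As $\gamma\to\nu$, the medium on the right converges weak-$*$ to the subcritical medium $(\mu,\beta)$. By Lemma 2.1(a,b), the quantity (6) is bounded over the atmospheres in some neighborhood of $\nu$.

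Finitely many of these neighborhoods cover $\overline{\mathcal A}$. The corresponding law $Q$ from Algorithm 1 satisfies $\sup_\gamma\int(dP_\gamma/dQ)^p\,dQ<\infty$. For independent centered variables and $1\le p\le2$, we have $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ [15]. Applying this to $g\,dP_\gamma/dQ$ gives $e_n,e_n^*\le Cn^{-(1-1/p)}$. Take $p=2$ in case (i), and let $p\uparrow p_*$ in case (ii).

*Lower bounds.* Assume that $\kappa(2)\ge1$ and take $p=p_*$. We can choose $\nu\in\overline{\mathcal A}$ and $\delta$ so that $r=r(\mu,\beta)\in(\sqrt{r_0},1]$ is as close to 1 as we wish. Let $\gamma_j=(\sigma_j,s_j)\in\mathcal A$ converge to $\nu$.

Fix $n$ and a measure $Q\ll\Lambda$ of mass at most one. Put $t=4n$ and take $K$ from Lemma A.2. On paths with $k+2$ collisions, $1\le k\le K$, let $Y^j$ be the product of $s_j^p/\tau$ over the inner points. Put $Y^j=0$ on other paths. For each $k$, the weak-$*$ limit of $Y^j$ is at most one. Hence

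$$\limsup_j\int Y^j\,dQ\le1 .\tag{7}$$

The set $U_j:=\{Y^j>t\}$ thus has $Q(U_j)\le1/(2n)$ for large $j$.

By Lemma 2.1(b),

$$\int\chi(Y^j)\,dm_k^{\gamma_j}\to\int\chi(Y_k)\,d\hat m_k$$

for every monomial $\chi$, because the factors involving $s_j$ form a tensor product. The variables are bounded, so this extends to continuous $\chi$. Approximate $\mathbf 1_{(t,\infty)}$ from below, and apply Lemmas 2.1(d) and A.2 with $\mathcal G_k=R^k$. We obtain

$$\Delta_n(Q)\ge\liminf_jP_{\gamma_j}(U_j)\ge c\,(4An)^{-\eta}r^K .$$

Thus $\Delta_n\ge c_\delta\,n^{-\eta-C_1\log(1/r)}$. Since $r$ is arbitrarily close to 1, Lemma A.1 gives both lower bounds.

*Unbounded variance.* Repeat the construction with $p=2$, an arbitrary $K$, and $r$ close to $\kappa(2)\ge1$. For any reference law, apply (7) to its absolutely continuous part. Cauchy–Schwarz and Lemma 2.1 give

$$\sup_\gamma\Big(\int\Big(\frac{dP_\gamma}{dQ}\Big)^2dQ\Big)^{1/2}\ge\liminf_j\int\sqrt{Y^j}\,dP_{\gamma_j}\ge c\sum_{k=1}^KZ_k(\mu,\beta)\ge c\sum_{k=1}^Kr^k .$$

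The constant is independent of $K$, $\nu$ and $\delta$. Hence $V(\mathcal A)=\infty$. ∎

**Proof of Theorem 2.2.** *Upper bounds.* In each cell, round $\sigma$ down and $s$ up to multiples of a small fixed number. This produces at most $C^M$ media $\gamma'$. They satisfy $w_\gamma\le w_{\gamma'}$ and, by uniform continuity, $r(\gamma')\le(1+r_0)/2$. The normalized sum $Q$ of their path measures has $dP_\gamma/dQ\le e^{CM}$.

It follows that $V(\mathcal A_h)\le e^{CM}$, and that both errors are at most $e^{CM}n^{-1/2}$. The upper bound $n^{-\eta+o(1)}$ follows from $\mathcal A_h\subset\mathcal A$.

*Lower bound on the error.* Suppose that $M/\log n\to\infty$. Choose $p=p_*$, $\nu$, $\delta$ and $r$ as in the preceding lower bound. The mixture $\nu$ is supported in $\mathcal K_0$. Replace it by its average over each cell, and use the notation (5) for the averaged mixture. Cell averages converge in $L^1$, so the new factor $r_h=r(\mu,\beta)$ tends to $r$. Draw $\gamma\in\mathcal A_h$ by sampling each cell independently from this mixture.

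For $x\in R^k$, let

$$W(x):=\#\{(i,j):i\ne j,\ x_i\in\mathrm{cell}(x_j)\}+\sum_{i<k}\sum_j\mathrm{length}\big([x_i,x_{i+1}]\cap\mathrm{cell}(x_j)\big).$$

We bound its mean under the normalized measure $m_K^{\mu,\beta}$ using Lemma 2.1(c).

* Suppose that $|i-j|\le d+1$. The points with indices from $i$ to $j$ have joint density at most $C\prod_l|x_{l+1}-x_l|^{1-d}$. For $i\neq j$, the two endpoints therefore share a cell with probability at most $Ch$. The length term is always at most $Ch$.
* Suppose that $|i-j|>d+1$. The density of $(x_i,x_j)$ is at most $C$, and that of $(x_i,x_{i+1},x_j)$ is at most $C|x_{i+1}-x_i|^{1-d}$. Both terms have mean at most $Ch^d$.

The mean of $W$ is thus at most $C(Kh+K^2/M)$.

Fix $\epsilon>0$, and put $u=\epsilon\log n$, $t=nA^u$ and $\mathcal G_k=\{W\le u\}$. Then $K=O(\log n)$, and the mean of $W$ is $o(\log n)$. Lemma A.2 applies for large $n$.

For $x\in\mathcal G_k$, let $Y'$ be the product of $s(x_i)^p/\tau(x_i)$ over those points that are alone in their cells. Let $U_\gamma$ consist of the paths whose inner points lie in some $\mathcal G_k$, $k\le K$, and satisfy $Y'>n$. For each fixed $x$ we have $\mathbb E_\gamma Y'\le1$. Hence $\mathbb E_\gamma Q(U_\gamma)\le1/n$.

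As before, we may take $Q\ll\Lambda$, so $Q$ has no atoms. The set $U_\gamma$ then splits into at most $1+2nQ(U_\gamma)$ sets of $Q$-mass at most $1/(2n)$. Consequently, with the missed mass taken over $\mathcal A_h$,

$$\mathbb E_\gamma P_\gamma(U_\gamma)\le3\Delta_n(Q).\tag{8}$$

To bound the left side, fix $x\in\mathcal G_k$ and compare the random atmosphere with independent marks. The attenuation in cells containing a collision is at least $e^{-Bu}$. The attenuation in the other cells is independent of the marks, and Jensen's inequality bounds its mean below by the attenuation under $\mu$. A cell with $j\ge2$ collisions contributes $\langle s^j\rangle\ge\langle s\rangle^j$. Finally, $Y'$ omits at most $u$ factors of $Y_k$, so $Y_k>t$ implies $Y'>n$. Therefore

$$\mathbb E_\gamma\,m_k^\gamma(\mathcal G_k,\ Y'>n)\ge e^{-Bu}\,\hat m_k(\mathcal G_k,\ Y_k>t).$$

By Hoeffding's inequality, $\|s\|_{L^1}\ge c$ outside an event of probability at most $e^{-cM}$. Also $\sum_kZ_k(\gamma)\le C$ always. Lemmas 2.1(d) and A.2, together with (8), give

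$$\Delta_n(Q)\ge c\,e^{-Bu}(At)^{-\eta}\min(1,r_h)^K-Ce^{-cM} .$$

The last term is smaller than every power of $1/n$. Let $n\to\infty$, then $\epsilon\to0$, then $r\to1$. Lemma A.1 gives the lower bound $n^{-\eta-o(1)}$.

*Lower bound on $V$.* Suppose that $\max(1,\log V(\mathcal A_h))=o(M)$ along a sequence $h\to0$. Choose $n$ with $\max(1,\log V)\ll\log n\ll M$. Then $e_n\le\sqrt{V/n}\le n^{-1/2+o(1)}$. Since $\eta<1/2$, this contradicts the bound just proved. ∎

**Proof of Lemma 3.1.** For $k\ge2$ we have $Z_k=|\mathbb S|\,(\sqrt s,H^{k-1}\sqrt s)$, so $r\le\|H\|$.

In polar coordinates, $H$ is an average over directions of operators $\sqrt s\,G\sqrt s$ acting on chords of $R$. On a chord $[0,l]$, the kernel of $G$ is $\frac12\exp(-|\int_{t'}^t\sigma|)$. Put $u=Gf$, and define $J$ in the same way with the extra factor $\operatorname{sign}(t-t')$. Then

$$u'=-\sigma J,\qquad J'=f-\sigma u,\qquad J(0)=-u(0),\qquad J(l)=u(l).$$

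Integration by parts gives

$$\int fu=u(0)^2+u(l)^2+\int\sigma(J^2+u^2)\ge0 .$$

By Cauchy–Schwarz, $u(t)^2\le(1+LD)\big(u(0)^2+\int\sigma J^2\big)$. Hence $\int fu\ge\int(\sigma+\ell)u^2$, which implies $\|\sqrt{\sigma+\ell}\,G\sqrt{\sigma+\ell}\|\le1$. This proves the first claim.

If $\sigma=s=\mu$ is constant, then $H$ is compact and has a positive kernel. Its top eigenvalue is simple and has a positive eigenfunction, so $r=\|H\|$. Moreover, $H$ is the restriction to $R$ of the Fourier multiplier

$$\frac1{|\mathbb S|}\int_{\mathbb S}\frac{\mu^2}{\mu^2+(v\cdot\xi)^2}\,dv\ \ge\ 1-\frac{|\xi|^2}{d\mu^2} .$$

Testing on the first Dirichlet eigenfunction completes the proof. ∎

**Proof of Theorem 3.1.** Constants $c_L,C_L$ may depend on $L$, the source and the detector, but not on $n$ or the rule.

*Upper bound for positive rules.* Every mixture in $\overline{\mathcal T_L}$ satisfies

$$\langle s^p\rangle^{1/p}\le L^{1-1/p}\langle\sigma\rangle^{1/p}\le\langle\sigma\rangle+(1-1/p)L .$$

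By Lemma 3.1, $\kappa(p)<1$ whenever $1-1/p<\ell/L$. Since $\ell/L\asymp L^{-2}$, Theorem 2.1 gives the stated bound on $e_n(\mathcal T_L)$. Estimator (1) is a positive rule, so $e_n^+\le e_n(\mathcal T_L)$.

*Upper bound for signed rules.* Paths with $k+1$ collisions contribute $F_k=(\phi_a,H^k\phi_b)$ to $F(\gamma)$, where

$$\phi_a:=\sqrt s\int a\,e^{-\int\sigma}\,S(dv),\qquad\phi_b:=\frac{\sqrt s}{|\mathbb S|}\int b\,e^{-\int\sigma}\,dv .$$

The attenuations here are along the incoming and outgoing rays. Both functions have norm at most $C_L$.

By Lemma 3.1, the spectrum of $H$ lies in $[0,\rho]$, and $1-\rho\asymp L^{-2}$. Since $\mathrm{Ch}_N(2/\rho-1)\ge\frac12e^{cN/L}$, the spectral theorem gives

$$\Big|F(\gamma)-\sum_{k<N}\pi_kF_k\Big|\le C_Le^{-cN/L} .$$

The sum is the expectation of the output of Algorithm 2.

By (4), $w_\gamma\le\bar w$ on paths with at most $N$ collisions. Each flight between collisions contributes a factor of at most $4e$ to $\int\bar w\,d\Lambda$, so $\bar Z\le C_L(4e)^N$. For $\rho\ge1/2$, the coefficients of $\mathrm{Ch}_N(2y/\rho-1)$ have absolute sum at most $10^N$, so $|\pi_k|\le1+10^N$. The error is therefore at most

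$$C_L\big(e^{-cN/L}+(40e)^Nn^{-1/2}\big).$$

Take $N=\lfloor\log n/(4\log(40e))\rfloor$.

*Reduction of the lower bounds to polynomials.* Consider a linear rule with worst-case error at most $\varepsilon\in(0,1]$. Put $f(z):=F(L/2,zL/2)$. Let $\psi(x):=\prod_l(1-|x_l|)_+$, and let $\xi_j$ be independent fair bits, independent of the rule. Define

$$\sigma_h(x):=L\sum_{j\in\mathbb Z^d}\xi_j\,\psi(x/h-j).$$

This field has values in $[0,L]$ and mean $L/2$. Its integral along a segment is a sum of $O(1/h)$ independent terms of size $O(Lh)$. That integral is also $O(L/h)$-Lipschitz in the endpoints. Hoeffding's inequality on a net of mesh $h^2$ shows that

$$\sup_{x,y\in\overline R}\Big|\int_x^y(\sigma_h-L/2)\Big|\to0$$

almost surely along $h=1,\frac12,\frac13,\dots$

Hence, eventually, $(\sigma_h,z\sigma_h)\in\mathcal T_L$ for all $z\in[0,1]$. It also follows that $\sigma_h\rightharpoonup L/2$. Each $F_k$ therefore converges, and the tails of $\sum F_k$ are uniformly geometric. Thus $F(\sigma_h,z\sigma_h)\to f(z)$ uniformly on $[0,1]$.

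At any point, $\sigma_h$ is nonzero with probability at most $q:=1-2^{-2^d}$. For a fixed path and small $h$, these events are independent at its collision points. Put $N:=\lceil\log(4n)/\log(1/q)\rceil$. As $h\to0$, the probability that some library path with more than $N$ collisions has nonzero weight has upper limit at most $nq^N\le1/4$.

We can therefore fix one realization $\sigma$ with the following properties:

* For all $z\in[0,1]$, we have $(\sigma,z\sigma)\in\mathcal T_L$ and $|F(\sigma,z\sigma)-f(z)|\le\varepsilon$.
* With probability at least $1/2$ over the rule, the polynomial $z\mapsto T(\sigma,z\sigma)$ has degree at most $N$.

For every probability measure $\zeta$ on $[0,1]$, some realization $\Pi$ of this polynomial then satisfies

$$\deg\Pi\le N,\qquad\int|\Pi-f|\,d\zeta\le4\varepsilon .\tag{9}$$

For a positive rule, the nonconstant coefficients of $\Pi$ are nonnegative.

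In the homogeneous medium $(L/2,L/2)$ we have $f(z)=z(\phi_a,(1-zH)^{-1}\phi_b)$. Thus $f$ is meromorphic in the plane, with simple poles on the positive real axis. The first pole is $z_*=1/\|H\|$. Its residue is nonzero because the top eigenfunction is positive. By Lemma 3.1, $\alpha:=z_*-1$ lies in $(0,C/L^2]$. We take $L_0$ large enough that $\alpha<1$.

We use the following standard fact [13, Chapter 8]. Suppose that a function is analytic and bounded by $B_0$ in the Bernstein ellipse of parameter $\varrho$ around an interval. Then its $k$-th Chebyshev coefficient is at most $2B_0\varrho^{-k}$ in modulus, and its Chebyshev series converges inside the ellipse.

*Lower bound for signed rules.* Let $\zeta$ be the arcsine law on $[0,1]$, and put $\varrho:=1+2\alpha+2\sqrt{\alpha+\alpha^2}$. Then

$$\int\frac{\mathrm{Ch}_k(2z-1)}{z_*-z}\,d\zeta(z)=\frac{\varrho^{-k}}{\sqrt{\alpha+\alpha^2}} .$$

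After subtracting its principal part at $z_*$, the function $f$ is analytic in a larger Bernstein ellipse. The Chebyshev coefficients of that remainder are $o(\varrho^{-k})$. Since $\Pi$ is orthogonal to $\mathrm{Ch}_{N+1}(2z-1)$, inequality (9) gives $4\varepsilon\ge c_L\varrho^{-N}$ for large $N$. Finally, $\log\varrho\le C/L$ and $N\le C\log n$. Hence $e_n^\pm\ge n^{-C/L}$ for large $n$.

*Lower bound for positive rules.* Let $\zeta$ be the average of the point masses at 0 and 1 and the arcsine law on $I=[1-\alpha,1]$. By (9), $|\Pi(0)|$ and $|\Pi(1)|$ are at most $C_L$. Nonnegativity of the coefficients gives

$$|\Pi(z)|\le C_L\max(1,|z|)^N\qquad(z\in\mathbb C).$$

The closed Bernstein ellipse of parameter 36 around $I$ contains $z_*$ and lies in $\{|z|\le1+10\alpha\}$. Let $\chi$ be the monic polynomial with simple zeros at the poles of $f$ in this ellipse. Then $\Psi:=\chi\cdot(\Pi-f)$ is analytic there and bounded by $C_Le^{10\alpha N}$. The value $\Psi(z_*)$ is nonzero and does not depend on $\Pi$. By (9), the Chebyshev coefficients of $\Psi$ on $I$ satisfy

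$$|\Psi_k|\le C_L\min\big(\varepsilon,\ 36^{-k}e^{10\alpha N}\big)\le C_L\sqrt\varepsilon\;6^{-k}e^{5\alpha N} .$$

The affine map from $I$ to $[-1,1]$ sends $z_*$ to 3. We have $\mathrm{Ch}_k(3)\le(3+\sqrt8)^k$ and $3+\sqrt8<6$. Summing the series at $z_*$ gives $c_L\le C_L\sqrt\varepsilon\,e^{5\alpha N}$. Thus $\varepsilon\ge c_Le^{-10\alpha N}$, and $e_n^+\ge n^{-C/L^2}$ for large $n$. ∎
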